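# A direct proof of the sub-optimality bounds for certainty equivalent policies

Claude

*Autonomous unpublished manuscript*

**Abstract—** A certainty equivalent policy controls a partially observed system by feeding a state estimate to the optimal policy of a fully observed, possibly abstracted, model. Bozkurt, Mahajan, Nayyar, and Ouyang bounded the sub-optimality of such policies using the theory of approximate information states. We give a short, self-contained proof of their main theorem in its general, history-dependent form. The proof consists of one pointwise estimate and one telescoping sum along the hidden state. It needs one assumption fewer and yields sharper bounds, which involve only the estimation errors made under the certainty equivalent policy itself. Two examples show that the sharper bounds are essentially tight.

## I. Introduction

Optimal control of a partially observable Markov decision process (POMDP) is computationally hard [3]. A common shortcut is to solve the fully observed Markov decision process (MDP), or an abstraction of it, and to evaluate the resulting policy at an estimate of the state. Bozkurt, Mahajan, Nayyar, and Ouyang [1] bounded the loss of this *certainty equivalent* policy in terms of the estimation error and the smoothness of the model. The talk [2] states their theorem for worst-case errors, while [1] gives a stronger version for history-dependent errors.

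The only earlier proof we know of is theirs, which has two layers (see the outline in [2]). First, the estimate is shown to be an approximate information state (AIS). This requires a Wasserstein bound between the conditional law of the next estimate and the transition kernel of the abstract MDP. Second, an AIS approximation theorem [4] is invoked. That theorem rests on backward inductions comparing an approximate dynamic program with dynamic programs on histories.

In this paper, we remove both layers. The law of the next estimate is needed only if the estimate is treated as a state. We instead follow the *hidden* state, whose transition law is given. The cost of any policy then telescopes into one-step terms, and the smoothness assumption bounds each term pointwise.

The tools are classical. The telescoping identity is the one behind the performance difference lemma [5] and potential-based shaping [6]. Bounding all policies by means of the hidden state is the idea of the MDP and QMDP bounds [7], [8] and of information relaxations [9]. The two-sided comparison for a greedy action is as in [10]. Pairing a Lipschitz abstract value function with a Wasserstein error is as in [11], [4], and [1]. The closest argument we know is [12, Lemma 4.14], a performance difference inequality on the belief space that separates model error from belief error. Our contribution is to show that these tools, applied along the hidden state, give the following:

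- A direct proof of [1, Theorem 2], with the same constants, that does not assume a dynamic program for the POMDP ([1, Assumption 1]).
- Sharper bounds with no supremum over actions. Without abstraction, the term of [1] involving the next estimation error can be deleted. With abstraction, we show that in general it cannot.

Section II states the results, Section III gives examples, Section IV contains the proofs, and Section V concludes. The proof of the main theorem, in Section IV-A, uses nothing from Section III.

*Notation:* Random variables are uppercase and their realizations lowercase. All given maps and kernels are measurable. A Lipschitz constant $\operatorname{Lip}(f)$ may be infinite, and $0\cdot\infty=0$. The Wasserstein distance $d_{\rm Was}(\nu,\nu')$ is the infimum of $\mathbb E[d(U,U')]$ over couplings $U\sim\nu$, $U'\sim\nu'$. For bounded measurable $f$,

$$\Big|\int f\,d\nu-\int f\,d\nu'\Big|\le \operatorname{Lip}(f)\,d_{\rm Was}(\nu,\nu').\tag{1}$$

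For Lipschitz $f$, this follows by taking expectations in $|f(U)-f(U')|\le\operatorname{Lip}(f)\,d(U,U')$. It remains true when $\operatorname{Lip}(f)=\infty$, because $d_{\rm Was}(\nu,\nu')=0$ forces $\nu=\nu'$.

## II. System model and the main results

The POMDP has horizon $T$ and metric state, observation, and action spaces $\mathcal S$, $\mathcal Y$, and $\mathcal A$. Given all states, observations, and actions up to time $t$, the pair $(S_{t+1},Y_{t+1})$ has law $P_t(\cdot|S_t,A_t)$, with state marginal $P_{S,t}$. The costs $c_t(s,a)$ are bounded. A policy $\mu$ selects $A_t$ from the history $H_t=(Y_{1:t},A_{1:t-1})$. Its value and the optimal value are

$$W^\mu_t(h_t)=\mathbb E^\mu\Big[\sum_{\tau=t}^Tc_\tau(S_\tau,A_\tau)\Bigm|h_t\Big],\qquad W_t(h_t)=\inf_\mu W^\mu_t(h_t).$$

As in [1], conditioning on $h_t$ refers to the Bayesian filter, that is, the law of $S_t$ given $h_t$. This law is the same for all policies.

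### A. Certainty equivalent policies

The fully observed MDP has the dynamic program $V_{T+1}=0$,

$$Q_t(z,a)=c_t(z,a)+\int V_{t+1}\,dP_{S,t}(\cdot|z,a),\qquad V_t(z)=\inf_aQ_t(z,a).\tag{2}$$

Here and below, integrals of $V_{T+1}$ are zero. Let $\pi_t(z)$ attain the infimum, so that $\pi$ is an optimal policy. Given arbitrary estimates $\mathcal E_t(h_t)\in\mathcal S$, the certainty equivalent policy is

$$\mu^{\mathcal E}_t(h_t)=\pi_t(\mathcal E_t(h_t)).\tag{3}$$

We write $\mathbb E^{\mathcal E}$ for expectation under this policy. The estimation error is $\eta_t(h_t)=\mathbb E[d_{\mathcal S}(S_t,\mathcal E_t(h_t))\mid h_t]$.

**Assumption 1.**

(i) Each $V_t$ is measurable, and the infimum in (2) is attained by a measurable $\pi_t$.

(ii) $\eta_t(h_t)<\infty$ for all $t$ and $h_t$.

(iii) For some concave non-decreasing $F^c_t,F^P_t\colon[0,\infty)\to[0,\infty)$ and all $s,s',a$,

$$\begin{aligned}|c_t(s,a)-c_t(s',a)|&\le F^c_t(d_{\mathcal S}(s,s')),\\ d_{\rm Was}\big(P_{S,t}(\cdot|s,a),P_{S,t}(\cdot|s',a)\big)&\le F^P_t(d_{\mathcal S}(s,s')).\end{aligned}$$

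The two moduli enter the bounds through a single function:

$$G_t(r)=F^c_t(r)+L_{t+1}F^P_t(r),\qquad\text{where }L_t=\operatorname{Lip}(V_t).\tag{4}$$

In particular, $L_{T+1}=0$ and $G_T=F^c_T$.

**Theorem 1.** *Under Assumption 1,*

$$W^{\mu^{\mathcal E}}_t(h_t)-W_t(h_t)\le2\sum_{\tau=t}^T\mathbb E^{\mathcal E}\big[G_\tau(\eta_\tau(H_\tau))\bigm|h_t\big].\tag{5}$$

This sharpens [1, Theorem 1], which is the case without abstraction of Theorem 2 below.

### B. Certainty equivalent policies with state abstraction

Let $(\tilde{\mathcal S},d)$ be a metric space and $\phi\colon\mathcal S\to\tilde{\mathcal S}$ an abstraction map. Let $\lambda^c(\cdot|z)$ and $\lambda^P(\cdot|z)$ be probability kernels concentrated on $\phi^{-1}(z)$. Denote by $P^\phi_t(\cdot|s,a)$ the image of $P_{S,t}(\cdot|s,a)$ under $\phi$. The abstract MDP has costs and dynamics

$$\tilde c_t(z,a)=\int c_t(s',a)\,\lambda^c(ds'|z),\qquad\tilde P_t(\cdot|z,a)=\int P^\phi_t(\cdot|s',a)\,\lambda^P(ds'|z).\tag{6}$$

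From now on, $Q_t$, $V_t$, and $\pi_t$ are defined by (2) with $(\tilde c_t,\tilde P_t)$ in place of $(c_t,P_{S,t})$. The estimates $\mathcal E_t(h_t)$ lie in $\tilde{\mathcal S}$, and

$$\eta_t(h_t)=\mathbb E\big[d(\phi(S_t),\mathcal E_t(h_t))\bigm|h_t\big].$$

Definitions (3) and (4) are unchanged. Section II-A is the case $\phi=\mathrm{id}$.

**Assumption 2.** Parts (i) and (ii) of Assumption 1 hold for these objects. Moreover, for some concave non-decreasing $F^c_t,F^P_t\colon[0,\infty)\to[0,\infty)$ and all $s,s',a$,

$$\begin{aligned}|c_t(s,a)-c_t(s',a)|&\le F^c_t\big(d(\phi(s),\phi(s'))\big),\\ d_{\rm Was}\big(P^\phi_t(\cdot|s,a),P^\phi_t(\cdot|s',a)\big)&\le F^P_t\big(d(\phi(s),\phi(s'))\big).\end{aligned}\tag{7}$$

**Remark 1.** Assumption 2 follows from Assumptions 5–7 of [1]. Condition (7) is Assumption 6 there, and is the precise form of the smoothness hypothesis abbreviated in [2]. The moduli need not vanish at zero.

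The main theorem is the following.

**Theorem 2** ([1, Theorem 2]). *Let Assumption 2 hold, and set*

$$\varepsilon_t(h_t)=F^c_t(\eta_t(h_t)),\qquad\delta_t(h_t,a)=F^P_t(\eta_t(h_t))+\mathbb E[\eta_{t+1}(H_{t+1})\mid h_t,a].$$

*Let $\alpha_1,\dots,\alpha_T$ be measurable functions of the history, with values in $\mathbb R\cup\{+\infty\}$, such that $\alpha_T\ge\varepsilon_T$ and, for $t<T$,*

$$\alpha_t(h_t)\ge\varepsilon_t(h_t)+\sup_a\Big\{L_{t+1}\delta_t(h_t,a)+\mathbb E[\alpha_{t+1}(H_{t+1})\mid h_t,a]\Big\}.\tag{8}$$

*Then, for all $t$ and $h_t$,*

$$W^{\mu^{\mathcal E}}_t(h_t)-W_t(h_t)\le2\alpha_t(h_t).$$

The two theorems of [2] are the next corollary and its case $\phi=\mathrm{id}$.

**Corollary 1.** *Let Assumption 2 hold and let each $\bar\eta_t=\sup_{h_t}\eta_t(h_t)$ be finite. Set $\bar\varepsilon_t=F^c_t(\bar\eta_t)$ and $\bar\delta_t=F^P_t(\bar\eta_t)+\bar\eta_{t+1}$. Then $W^{\mu^{\mathcal E}}_t(h_t)-W_t(h_t)\le2\bar\alpha_t$, where*

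$$\bar\alpha_t=\bar\varepsilon_t+\sum_{\tau=t}^{T-1}\big[\bar\delta_\tau L_{\tau+1}+\bar\varepsilon_{\tau+1}\big].$$

*Proof.* The moduli are non-decreasing, so the constants $\bar\alpha_t$ satisfy the conditions on $\alpha_t$. ∎

The proof of Theorem 2 also gives a finer bound.

**Proposition 1.** *Under Assumption 2, writing $\eta_\tau$ for $\eta_\tau(H_\tau)$,*

$$W^{\mu^{\mathcal E}}_t(h_t)-W_t(h_t)\le2G_t(\eta_t(h_t))+\sum_{\tau=t+1}^T\mathbb E^{\mathcal E}\Big[G_\tau(0)+G_\tau(\eta_\tau)+\min\{G_\tau(\eta_\tau),L_\tau\eta_\tau\}\Bigm|h_t\Big].$$

*In particular, (5) holds with abstraction if $G_\tau(0)=0$ for all $\tau>t$.*

**Remark 2.** The supremum in (8) charges for any action that degrades the estimate, such as switching off a sensor, even if $\mu^{\mathcal E}$ never takes it. Theorem 1 and Proposition 1 do not.

## III. Illustrative examples

### A. Bounded observation noise

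*1) System model:* As in [2, Example 1], let $\mathcal Y=\mathcal S$ and $d_{\mathcal S}(Y_t,S_t)\le r$. Suppose Assumption 1 holds with $F^c_t(x)=L^c_tx$ and $F^P_t(x)=L^P_tx$.

*2) Certainty equivalent policy:* Take $\mathcal E_t(h_t)=y_t$, so that $\eta_t\le r$.

*3) Sub-optimality bound:* Theorem 1 bounds the gap by

$$2r\sum_{\tau=t}^T\big(L^c_\tau+L^P_\tau L_{\tau+1}\big).$$

The bound in [2] has $1+L^P_\tau$ in place of $L^P_\tau$.

The new bound can be attained. Let $\mathcal S=\{0,r\}$, $\mathcal A=\{-1,1\}$, and $c_t(s,a)=as$. Let the initial state and every next state be $r$, and let every observation be $0$. Then $L^c_t=1$, $L^P_t=0$, and $V_t(s)=-s-(T-t)r$. Both actions are optimal at $0$, and we choose $\pi_t(0)=1$. The certainty equivalent policy pays $r$ per step, while the optimal policy pays $-r$. The gap at time 1 is $2rT$, which equals the bound. Corollary 1 gives $2r(2T-1)$.

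### B. A coarse abstraction

*1) System model:* Let $\mathcal S=\{0,1\}^2$, $\mathcal A=\{0,1\}$, $S_1=(0,1)$, and $S_{t+1}=(A_t,1)$. The observations are constant, and the costs are

$$c_t((x,u),0)=2+u,\qquad c_t((x,u),1)=|x-u|.$$

Let $\phi(x,u)=x$ and $d(0,1)=1$. Let $\lambda^c(\cdot|x)$ and $\lambda^P(\cdot|x)$ both be the point mass at $(x,0)$. Then (7) holds with $F^c_t\equiv1$ and $F^P_t\equiv0$, so $G_t\equiv1$.

*2) Certainty equivalent policy:* Here $\tilde c_t(x,0)=2$ and $\tilde c_t(x,1)=x$. Backward induction gives $V_t(x)=x+T-t$, and both actions are optimal at $x=1$ when $t<T$. Choose $\pi_t(1)=0$ for $t<T$, and note that $\pi_T(1)=1$. Take $\mathcal E_t\equiv1$.

*3) Sub-optimality bound:* The certainty equivalent policy stays at $(0,1)$ and pays $3(T-1)+1$. Always playing action 1 costs $1$, which is optimal. The gap is therefore $3T-3$. Proposition 1 gives $3T-1$, and Theorem 2 gives $4T-2$. The right side of (5) equals $2T$, so (5) fails for this abstraction once $T\ge4$.

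## IV. Proofs of the main results

### A. Proof of Theorem 2

Fix $t$ and $h_t$. All expectations below are conditional on $h_t$, and all sums end at $T$. Write

$$X_\tau=\phi(S_\tau),\qquad Z_\tau=\mathcal E_\tau(H_\tau),\qquad z_t=\mathcal E_t(h_t),\qquad\eta_\tau=\eta_\tau(H_\tau),$$

and define the bounded function

$$q_\tau(s,a)=c_\tau(s,a)+v_\tau(s,a),\qquad\text{where }v_\tau(s,a)=\int V_{\tau+1}\,dP^\phi_\tau(\cdot|s,a).$$

*Step 1: A pointwise estimate.* By (6),

$$q_\tau(s,a)-Q_\tau(z,a)=\int\big[c_\tau(s,a)-c_\tau(s',a)\big]\lambda^c(ds'|z)+\int\big[v_\tau(s,a)-v_\tau(s',a)\big]\lambda^P(ds'|z).$$

In both integrals $\phi(s')=z$ almost surely. By (7) and (1), the right side is at most $G_\tau(d(\phi(s),z))$ in absolute value. Also $Q_\tau(z,a)\ge V_\tau(z)$, with equality at $a=\pi_\tau(z)$. Hence, for all $s$, $z$, and $a$,

$$q_\tau(s,a)\ge V_\tau(z)-G_\tau(d(\phi(s),z)),\tag{9}$$

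$$q_\tau(s,\pi_\tau(z))\le V_\tau(z)+G_\tau(d(\phi(s),z)).\tag{10}$$

*Step 2: A telescoping sum.* Under any policy $\mu$, the Markov property gives $\mathbb E^\mu[v_\tau(S_\tau,A_\tau)]=\mathbb E^\mu[V_{\tau+1}(X_{\tau+1})]$ for $t\le\tau<T$. Since $v_T=0$,

$$W^\mu_t(h_t)=\mathbb E^\mu\Big[\sum_{\tau\ge t}q_\tau(S_\tau,A_\tau)-\sum_{\tau>t}V_\tau(X_\tau)\Big].\tag{11}$$

We substitute (9) and (10) into (11), each time using Jensen's inequality in the form $\mathbb E[G_\tau(d(X_\tau,Z_\tau))\mid H_\tau]\le G_\tau(\eta_\tau)$.

For an arbitrary policy, use (9) with $z=z_t$ at time $t$ and with $z=X_\tau$ at times $\tau>t$. The terms $V_\tau(X_\tau)$ cancel, and what remains does not depend on the policy. Thus

$$W_t(h_t)\ge V_t(z_t)-G_t(\eta_t)-\sum_{\tau>t}G_\tau(0).\tag{12}$$

For the certainty equivalent policy, $A_\tau=\pi_\tau(Z_\tau)$, so (10) applies with $z=Z_\tau$. Thus

$$W^{\mu^{\mathcal E}}_t(h_t)\le V_t(z_t)+\mathbb E^{\mathcal E}\Big[\sum_{\tau\ge t}G_\tau(\eta_\tau)+\sum_{\tau>t}\big(V_\tau(Z_\tau)-V_\tau(X_\tau)\big)\Big].\tag{13}$$

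*Step 3: Comparison with $\alpha_t$.* Choose the certainty equivalent action in (8) and iterate up to time $T$. All terms are non-negative, and we obtain

$$\alpha_t(h_t)\ge\mathbb E^{\mathcal E}\Big[\sum_{\tau\ge t}G_\tau(\eta_\tau)+\sum_{\tau>t}L_\tau\eta_\tau\Big].$$

Since $G_\tau(0)\le G_\tau(\eta_\tau)$, inequality (12) gives $V_t(z_t)-W_t(h_t)\le\alpha_t(h_t)$. Since $\mathbb E[V_\tau(Z_\tau)-V_\tau(X_\tau)\mid H_\tau]\le L_\tau\eta_\tau$, inequality (13) gives $W^{\mu^{\mathcal E}}_t(h_t)-V_t(z_t)\le\alpha_t(h_t)$. Adding the two proves the theorem. ∎

### B. Proofs of Proposition 1 and Theorem 1

For $x,z\in\tilde{\mathcal S}$, (6) gives

$$\begin{aligned}Q_\tau(z,a)-Q_\tau(x,a)={}&\iint\big[c_\tau(s,a)-c_\tau(s',a)\big]\lambda^c(ds|z)\lambda^c(ds'|x)\\&+\iint\big[v_\tau(s,a)-v_\tau(s',a)\big]\lambda^P(ds|z)\lambda^P(ds'|x).\end{aligned}$$

By (7) and (1), this is at most $G_\tau(d(x,z))$. Taking $a=\pi_\tau(x)$ shows that $V_\tau(z)-V_\tau(x)\le G_\tau(d(x,z))$. Together with Jensen's inequality and the Lipschitz bound of Step 3, this yields

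$$\mathbb E[V_\tau(Z_\tau)-V_\tau(X_\tau)\mid H_\tau]\le\min\{G_\tau(\eta_\tau),L_\tau\eta_\tau\}.$$

Inserting this in (13) and combining with (12) proves Proposition 1.

If $\phi=\mathrm{id}$, then $q_\tau=Q_\tau\ge V_\tau$. Using this in place of (9) at times $\tau>t$ removes the terms $G_\tau(0)$ from (12), and hence from Proposition 1. Bounding the minimum by $G_\tau(\eta_\tau)$ gives Theorem 1. ∎

## V. Conclusion

The sub-optimality bound of [1] follows from the pointwise inequalities (9)–(10) and the identity (11). The argument uses no approximation theorem, no transition law for the estimate, and no dynamic program for the POMDP. It also shows that future estimation errors play no part in the lower bound (12). For this reason, the estimator needs to be accurate only along the trajectories that the certainty equivalent policy generates.

## References

[1] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang, "Sub-optimality bounds for certainty equivalent policies in partially observed systems," arXiv:2602.02814, 2026.

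[2] A. Mahajan, "Sub-optimality bounds for certainty equivalence in POMDPs," CDC Workshop on Information Decentralization, Dec. 2025. Joint work with B. Bozkurt, A. Nayyar, and Y. Ouyang.

[3] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Mathematics of Operations Research*, vol. 12, 1987.

[4] J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan, "Approximate information state for approximate planning and reinforcement learning in partially observed systems," *Journal of Machine Learning Research*, vol. 23, 2022.

[5] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[6] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," *ICML*, 1999.

[7] M. L. Littman, A. R. Cassandra, and L. P. Kaelbling, "Learning policies for partially observable environments: Scaling up," *ICML*, 1995.

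[8] M. Hauskrecht, "Value-function approximations for partially observable Markov decision processes," *Journal of Artificial Intelligence Research*, vol. 13, 2000.

[9] D. B. Brown, J. E. Smith, and P. Sun, "Information relaxations and duality in stochastic dynamic programs," *Operations Research*, vol. 58, 2010.

[10] S. P. Singh and R. C. Yee, "An upper bound on the loss from approximate optimal-value functions," *Machine Learning*, vol. 16, 1994.

[11] C. Gelada, S. Kumar, J. Buckman, O. Nachum, and M. G. Bellemare, "DeepMDP: Learning continuous latent space models for representation learning," *ICML*, 2019.

[12] Y. E. Demirci, A. D. Kara, and S. Yüksel, "Sensitivity to information channel and model perturbations in partially observable stochastic control," arXiv:2508.10658.
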